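\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\bar{C}}
\newcommand{\bH}{\bar{H}}
\newcommand{\bG}{\bar{\Gamma}}
\newcommand{\bp}{\bar{\psi}}

\begin{document}
\title{The Common Information of $N$ Dependent Stationary Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Xu and Chen showed that the common information of $N$ finite-alphabet i.i.d.\ sources is both the least common rate of a Gray--Wyner network without excess total rate and the least common rate for distributed simulation. This paper extends their theorem to stationary sources with memory. We allow standard Borel alphabets and assume that one sample has finite mutual information with its past, which is automatic for finite alphabets. For ergodic sources, the common information per sample converges, and its limit is the simulation rate under both normalized divergence and total variation, with a strong converse for the latter. If the source is also discrete with finite entropy, the limit is the Gray--Wyner common rate, again with a strong converse. No mixing condition is used. For nonergodic sources, we find the limiting simulation error at all but countably many rates. For i.i.d.\ sources, we find the exact strong converse exponent of simulation in single-letter form. The examples include a spectral formula for full-rank Gaussian processes with a spectral density.
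\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ be dependent random variables with joint law $\pi$. Their common information is
\begin{equation}\label{eq:C}
C(\pi)=\inf I(X_1,\dots,X_N;W),
\end{equation}
where $W$ ranges over the random variables that make $X_1,\dots,X_N$ conditionally independent. Three lines of work on the operational meaning of this quantity concern us; see \cite{YTbook} for a survey.

\medskip\noindent{\bf The coding theorems of Wyner \cite{Wyner} and of Liu, Xu and Chen \cite{LXC}}

In the Gray--Wyner network \cite{GW}, each decoder recovers its own source from a common message and a private message. Let $C_1$ be the least common rate for which the total rate need not exceed the joint entropy. In distributed simulation, $N$ independent processors share a uniform message and try to produce outputs with the law of the source. Let $C_2$ be the least message rate for which the normalized divergence can vanish. For a finite-alphabet source that is independent and identically distributed (i.i.d.) over time with law $\pi$,
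\begin{equation}\label{eq:old}
C_1=C_2=C(\pi).
\end{equation}
This was proved for $N=2$ in \cite{Wyner} and for every $N$ in \cite[Theorem 1]{LXC}.

\medskip\noindent{\bf Other error criteria}

For two finite-alphabet i.i.d.\ sources, the simulation rate is the same under total variation \cite{Cuff,KLE}. Yu and Tan \cite{YT18} proved an exponential strong converse for this criterion, without a matching bound on the exponent. For the Gray--Wyner network, a strong converse and a second-order analysis are given in \cite{GE} and \cite{Wat}. Exact simulation \cite{KLE} can require a larger rate \cite{YT20}, which Yu recently determined for finite-alphabet and Gaussian i.i.d.\ pairs \cite{Yu1,Yu2}.

\medskip\noindent{\bf More general sources}

Yu and Tan \cite{YT20} extended the simulation theorem to i.i.d.\ pairs on countable and continuous alphabets, under regularity conditions. George, Hsieh and Chitambar \cite{GHC} gave one-shot bounds in terms of smoothed quantities, and evaluated them for i.i.d.\ sources with vanishing error. These papers and \cite{YT18} are the closest to ours. We know of no earlier version of \eqref{eq:old} for general stationary sources.

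\medskip
We prove such a version, with $C(\pi)$ replaced by the limit $\bC$ of the common information per sample. For every stationary ergodic finite-alphabet source, $C_1=C_2=\bC$. Moreover, the best total variation error tends to $0$ above $\bC$ and to $1$ below it. The simulation results hold on standard Borel alphabets whenever one sample has finite mutual information with its past. Under the same condition we treat nonergodic sources. For i.i.d.\ sources, we sharpen the exponential strong converse of \cite{YT18} to an exact exponent, for every $N$ and without regularity conditions.

The main obstacle is achievability in total variation. For an i.i.d.\ source, one repeats an optimal auxiliary variable and applies the law of large numbers. With memory, auxiliary variables attached to successive blocks need not give conditional independence, and independently generated blocks need not be close to the source. We instead use an optimal auxiliary variable for the whole sequence, although its structure is unknown. The converse argument shows that its normalized information density is unlikely to fall noticeably below $\bC$. Since the mean tends to $\bC$, the density must concentrate, and soft covering applies.

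Several ingredients are borrowed. Conditioning on the past comes from Wyner's converse. Conditioning on an event of positive probability is the change of measure of \cite{GE,TW}. Treating conditional independence as a penalty follows \cite{Oohama,TaW}. The link between strong converses and concentration of information densities is a theme of the information-spectrum method \cite{Han}. Other tools are credited where they appear.

Section II states the results, and Section III evaluates $\bC$ and examines the assumptions. Section IV concludes. The theorems are proved in the Appendix.

\section{Problem Statement and Main Results}

Let $\cX_1,\dots,\cX_N$ be standard Borel spaces and $\cX=\cX_1\times\dots\times\cX_N$. The source is a stationary process $\X_t=(X_{1t},\dots,X_{Nt})$, $t\in\mathbb{Z}$, with law $P$. Write $\X^n=(\X_1,\dots,\X_n)$ and $X_i^n=(X_{i1},\dots,X_{in})$. Let $P_n$ be the law of $\X^n$, let $\mu=P_1$, and let $\mu^n$ be the $n$-fold product of $\mu$. Logarithms are natural, $\|\pi-\pi'\|=\sup_A|\pi(A)-\pi'(A)|$, and $\inf\emptyset=\infty$. Auxiliary variables take values in standard Borel spaces.

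For a law $\pi$ on $\cX^n$, the quantity $C(\pi)$ is \eqref{eq:C} applied to the $N$ strings $X_1^n,\dots,X_N^n$. Let $\pi^\otimes$ be the product of the marginal laws of these strings. Their total correlation is
\[
\tau(\pi)=D(\pi\|\pi^\otimes).
\]
We call $\pi$ \emph{split} if $\pi=\pi^\otimes$. A split law may have arbitrary dependence over time.

Our assumption on the source is
\begin{equation}\label{eq:J}
J\triangleq I(\X_0;\X_{-1},\X_{-2},\dots)<\infty .
\end{equation}
It holds for every i.i.d.\ source. It also holds for every discrete source with $H(\mu)<\infty$, since then $J=H(\mu)-\bH$, where $\bH=\lim_n\frac1nH(\X^n)$.

The first model applies to such discrete sources.

\begin{definition}
An $(n,M_0,\dots,M_N)$ \emph{code} has an encoder that maps $\X^n$ to indices $m_i\in\{1,\dots,M_i\}$, $0\le i\le N$, and decoders $\hat X_i^n=g_i(m_0,m_i)$, $1\le i\le N$. Its error probability $P_e^{(n)}$ is the probability that $\hat X_i^n\ne X_i^n$ for some $i$.
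\end{definition}

\begin{definition}
A sequence of codes has \emph{no excess rate} if $\limsup_n\frac1n\sum_{i=0}^N\log M_i\le\bH$. The number $C_1$ is the infimum of the $R$ for which some such sequence has $M_0\le e^{nR}$ and $P_e^{(n)}\to0$.
\end{definition}

The second model applies to all alphabets.

\begin{definition}
An $(n,M)$ \emph{generator} is a list of split laws $q_1,\dots,q_M$ on $\cX^n$. Its output law is $Q_n=\frac1M\sum_wq_w$.
\end{definition}

\begin{definition}
The number $C_2$ is the infimum of the $R$ for which some sequence of generators has $M\le e^{nR}$ and $\frac1nD(P_n\|Q_n)\to0$. For $0\le R<\infty$, let $\varepsilon_n(R)$ be the infimum of $\|P_n-Q_n\|$ over generators with $M\le e^{nR}$.
\end{definition}

The definitions of $C_1$ and $C_2$, including the order of the arguments of $D$, follow \cite{LXC}. A sequence may be indexed by any infinite set of blocklengths. Our converses cover all such sequences, and our constructions work for all large $n$.

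\begin{theorem}\label{thm:main}
Let the source be stationary and ergodic and satisfy \eqref{eq:J}. Then $\bC=\lim_n\frac1nC(P_n)$ exists in $[0,\infty]$, and
\begin{equation}\label{eq:lower}
\bC\ge\tfrac1m\big[C(P_m)+D(P_m\|\mu^m)\big]-J\qquad\text{for all }m\ge1.
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If the source is discrete and $H(\mu)<\infty$, then $C_1=\bC$. For $R<\bC$, every sequence of codes with no excess rate and $M_0\le e^{nR}$ has $P_e^{(n)}\to1$.
\item[(b)] $C_2=\bC$. Also, $\varepsilon_n(R)\to0$ for $R>\bC$ and $\varepsilon_n(R)\to1$ for $R<\bC$.
\item[(c)] There is a process $W=(W_t)_{t\in\mathbb Z}$, jointly stationary with the source, such that the $N$ processes $(X_{it})_{t\in\mathbb Z}$ are conditionally independent given $W$ and $\frac1nI(\X^n;W)\to\bC$.
\end{enumerate}
\end{theorem}

For an i.i.d.\ source, \eqref{eq:lower} gives $\bC\ge C(\mu)$, and independent copies of an auxiliary variable give equality. Theorem \ref{thm:main} therefore contains \eqref{eq:old}. Part (c) shows that $\bC$ is the minimum in the analogue of \eqref{eq:C} for processes.

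Without ergodicity, the different rates can separate. Let $\Theta$ be the ergodic component of the source, that is, its conditional law given the invariant $\sigma$-field. For a stationary law $S$ with $n$-sample marginals $S_n$, write $\bC(S)=\lim_n\frac1nC(S_n)$ when the limit exists.

\begin{theorem}\label{thm:stat}
Let the source be stationary and satisfy \eqref{eq:J}. Then $\bC(P)$ exists, $\bC(\Theta)$ exists almost surely, and
\[
\bC(P)=\E\,\bC(\Theta),\qquad C_2=\operatorname{ess\,sup}\bC(\Theta).
\]
For every $0\le R<\infty$,
\begin{equation}\label{eq:quantile}
\Pr\{\bC(\Theta)>R\}\le\liminf_n\varepsilon_n(R)\le\limsup_n\varepsilon_n(R)\le\Pr\{\bC(\Theta)\ge R\}.
\end{equation}
\end{theorem}

The two ends of \eqref{eq:quantile} agree for all but countably many $R$.

For i.i.d.\ sources we can also give the speed of the strong converse. Define
\[
F(R)=\inf_{(\Y,W)}\max\Big\{D(P_{\Y}\|\mu),\ \ \E\,\tau(P_{\Y|W}),\ \ D(P_{\Y}\|\mu)+I(\Y;W)-R\Big\},
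\]
where $\Y$ takes values in $\cX$ and the joint law of $(\Y,W)$ is unrestricted.

\begin{theorem}\label{thm:exp}
Let the source be i.i.d.\ with any law $\mu$ on $\cX$, and let $0\le R<\infty$. Then $1-\varepsilon_n(R)\le e^{-nF(R)}$ for every $n$, and
\[
\lim_n-\tfrac1n\log\big(1-\varepsilon_n(R)\big)=F(R).
\]
Furthermore, $F(R)>0$ if and only if $R<C(\mu)$.
\end{theorem}

\section{Examples and Discussions}

Our first example adds memory to the circularly symmetric binary source of \cite{LXC}. Let $(V_t)$ be any stationary ergodic binary process with a uniform marginal. For $N\ge2$, put $X_{it}=V_t\oplus Z_{it}$, where the $Z_{it}$ are i.i.d.\ Bernoulli$(a)$, $a\le\frac12$, and independent of $V$. By \cite{Wyner} and \cite[Section III]{LXC}, $C(\mu)=H(\mu)-Nh_2(a)$, where $h_2$ is the binary entropy function. Then \eqref{eq:lower} with $m=1$ gives a lower bound that the choice $W=V$ meets:
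\[
\bC=\bH-Nh_2(a).
\]
Thus the hidden process is an optimal auxiliary process, whatever its memory.

We turn next to Gaussian processes. The one-sample counterparts of the formulas below appear in \cite{MW} and \cite{XLC}.

\begin{lemma}
Let the source be a stationary zero-mean Gaussian process in $\mathbb R^N$, with one coordinate per terminal. Suppose it has a spectral density matrix $\Phi$ with $\int_{-\pi}^{\pi}\log\det\Phi(\omega)\,d\omega>-\infty$. Then Theorem \ref{thm:main} applies, and
\[
\bC=\frac1{4\pi}\int_{-\pi}^{\pi}\min_{\Delta}\,\log\frac{\det\Phi(\omega)}{\det\Delta}\,d\omega,
\]
where $\Delta$ is diagonal and $0\prec\Delta\preceq\Phi(\omega)$. For $N=2$ and $\rho=|\Phi_{12}|/\sqrt{\Phi_{11}\Phi_{22}}$,
\[
\bC=\frac1{4\pi}\int_{-\pi}^{\pi}\log\frac{1+\rho(\omega)}{1-\rho(\omega)}\,d\omega .
\]
\end{lemma}

\begin{IEEEproof}
A Gaussian process with a spectral density is ergodic. We use the multivariate Szeg\H{o} theorem \cite{WM}: if a stationary process has spectral density $\Psi$, and $K_n$ is the covariance matrix of $n$ consecutive samples, then $\frac1n\log\det K_n\to\frac1{2\pi}\int\log\det\Psi$, where $-\infty$ is allowed. With $h$ denoting differential entropy, this gives $J=h(\X_1)-\lim_n\frac1nh(\X^n)<\infty$.

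Take $W$ from Theorem \ref{thm:main}(c) and set $\mathbf Z_t=\X_t-\E[\X_t|W]$. This process is stationary and uncorrelated with every $\E[\X_s|W]$. By conditional independence, its $N$ coordinates are uncorrelated with one another at all lags. Hence it has a diagonal spectral density $\Delta(\omega)\preceq\Phi(\omega)$. Now $h(\X^n|W)\le\frac12\log\det(2\pi e\operatorname{Cov}\mathbf Z^n)$, and the Szeg\H{o} theorem gives the lower bound on $\bC$.

For the upper bound, note that $\Phi(\omega)\succ0$ almost everywhere. The optimal $\Delta^*(\omega)$ is unique by strict concavity of $\log\det$, and depends continuously on $\Phi(\omega)$. It is therefore measurable and even. Write the source as the sum of independent Gaussian processes with densities $\Phi-\Delta^*$ and $\Delta^*$, and use the first as $W$.

For $N=2$, normalize $\Phi_{11}=\Phi_{22}=1$. The constraint implies $\rho^2\le(1-\Delta_{11})(1-\Delta_{22})\le(1-\sqrt{\det\Delta})^2$. So the largest determinant is $(1-\rho)^2$, attained at $\Delta_{11}=\Delta_{22}=1-\rho$.
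\end{IEEEproof}

In general $\bC$ is a limit, like the entropy rate, and we have no single-letter formula for it. For discrete Markov sources, one block of length $m$ determines it to within $O(1/m)$.

\begin{lemma}
For a discrete stationary ergodic Markov chain with $H(\mu)<\infty$, and $m\ge2$,
\[
\frac{C(P_m)-H(\mu)}{m}\le\bC\le\frac{C(P_m)+H(\mu)}{m-1}.
\]
\end{lemma}

\begin{IEEEproof}
Here $D(P_m\|\mu^m)=(m-1)J$ and $J\le H(\mu)$, so \eqref{eq:lower} gives the left side.

For the right side, cover $n=k(m-1)+1$ samples by $k$ blocks of length $m$ that overlap at their endpoints. Apply a test channel $P_{W|\X^m}$ attaining $C(P_m)$ independently to each block; one exists by Lemma \ref{lem:prop} below. Let $V$ consist of the $k$ outputs and all the endpoint samples. Given $V$, the blocks are independent. Each has a split law, because fixing some samples preserves splitness. Also,
\[
H(\X^n|V)=kH(\X^m|W,\X_1,\X_m)\ge k\big[H(\X^m)-C(P_m)-2H(\mu)\big].
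\]
Since $H(\X^l)=H(\mu)+(l-1)\bH$ for all $l$, we get $C(P_n)\le H(\mu)+k[C(P_m)+H(\mu)]$. Let $k\to\infty$.
\end{IEEEproof}

Two more examples, both with $N=2$, show that neither stationarity nor \eqref{eq:J} can simply be deleted.

For the first, cut time into independent blocks of lengths $1,2,3,\dots$. On the block of length $L$, let the two strings be uniform on $\{(a,b)\in\mathbb F_2^L\times\mathbb F_2^L:a\cdot b=0\}$. This set contains at least half of all pairs, so $P_n\le2^{O(\sqrt n)}4^{-n}$ pointwise. Uncoded private messages then give $C_1=0$, and independent uniform outputs give $C_2=0$. On the other hand, mutually orthogonal sets $A,B\subseteq\mathbb F_2^L$ satisfy $|A||B|\le2^L$. Every admissible $W$ thus has $H(\X^n|W)\le n\log2+O(\sqrt n)$, and $\liminf_n\frac1nC(P_n)\ge\log2$.

For the second, let $X_{1t}=X_{2t}$ be a stationary irreducible birth--death chain on $\{1,2,\dots\}$ whose marginal has infinite entropy. Then $C(P_n)=H(X_1^n)=\infty$ for all $n$. But with probability tending to one the chain starts in $\{1,\dots,n\}$, and then follows one of at most $n3^n$ paths. Rounding their probabilities to multiples of $1/M$ shows that $\varepsilon_n(R)\to0$ for $R>\log3$.

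\section{Conclusions}

Both operational meanings of the common information of $N$ variables hold for every stationary ergodic discrete source of finite entropy. Strong converses hold for the decoding error and for total variation. Under \eqref{eq:J}, the simulation results extend to standard Borel alphabets, and the error for a nonergodic source is governed by the common information of its ergodic components. For i.i.d.\ sources, the strong converse exponent of simulation is $F(R)$. We have not determined this exponent for sources with memory.

\appendix

We begin with four lemmas and one converse that serves both models.

Every standard Borel space is Borel isomorphic to a compact metric space, and the theorems do not involve a topology. We therefore take each $\cX_i$ to be compact metric. The sets of laws on $\cX^m$ and on $\cX^{\mathbb Z}$ are then compact and metrizable in the weak topology. We use the chain rule for relative entropy, and the fact that relative entropy is jointly convex and lower semicontinuous (l.s.c.). The left shift is denoted by $T$.

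In the four lemmas, $N\ge1$, $P$ is any stationary law, and $\mu$ is any fixed law on $\cX$, not necessarily $P_1$. For a law $\pi$ on $\cX^m$, define
\[
\psi(\pi)=D(\pi\|\mu^m),\qquad
\Gamma(\pi)=\inf\{\E\,\psi(\kappa):\ \kappa\text{ is a random split law with }\E\kappa=\pi\}.
\]
Expanding $D(P_{WY}\|P_W\otimes\mu^m)$ by the chain rule in both orders gives
\begin{equation}\label{eq:gold}
\E\,\psi(P_{Y|W})=I(Y;W)+\psi(P_Y),\qquad\text{and hence}\qquad\Gamma(\pi)=C(\pi)+\psi(\pi).
\end{equation}
The map $\pi\mapsto\pi^\otimes$ is continuous. So $\tau$ is l.s.c., and the split laws, which are its zeros, form a closed set. For split $q$, the divergence $D(\pi\|q)$ is $\tau(\pi)$ plus the $N$ divergences between marginals. In particular,
\begin{equation}\label{eq:tau}
\tau(\pi)\le D(\pi\|q)\qquad\text{for every split }q.
\end{equation}
Finally, if $Y\sim\pi\ll q$, then the negative part of $\log\frac{d\pi}{dq}(Y)$ has mean at most $1$, because $u\log u\ge-1$.

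\begin{lemma}\label{lem:win}
Let $\pi$ be a random law on $\cX^n$, let $m\le n$, and put $c=m/(n-m+1)$. Let $U$ be uniform on $\{0,\dots,n-m\}$ and independent of $\pi$. Write $\pi[U]$ for the marginal of $\pi$ at times $U+1,\dots,U+m$. There is a random law $\kappa$ on $\cX^m$ with
\[
\E[\kappa\mid\pi,U]=\pi[U],\qquad\E\,\psi(\kappa)\le c\,\E\,\psi(\pi),\qquad\E\,\tau(\kappa)\le c\,\E\,\tau(\pi).
\]
\end{lemma}

\begin{IEEEproof}
Condition on $\pi$ and draw $\Y^n\sim\pi$ independently of $U$. Let $\kappa_t$ be the conditional law of $(\Y_{t+1},\dots,\Y_{t+m})$ given $\Y^t$. For another law $q$ on $\cX^n$, let $q_t(\cdot|\Y^t)$ be its conditional law on the same window.

The windows with $t$ in one residue class modulo $m$ are disjoint and consecutive. By the chain rule, the sum of $\E D(\kappa_t\|q_t(\cdot|\Y^t))$ over such a class is at most $D(\pi\|q)$. Adding the classes gives
\[
\sum_{t=0}^{n-m}\E D\big(\kappa_t\|q_t(\cdot|\Y^t)\big)\le mD(\pi\|q).
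\]
For $q=\mu^n$ we have $q_t=\mu^m$. For $q=\pi^\otimes$, we can take $q_t$ to be the product of the $N$ separate conditional laws, so that \eqref{eq:tau} applies. Set $\kappa=\kappa_U$ and average over $\pi$.
\end{IEEEproof}

\begin{lemma}\label{lem:prop}
1) The infima defining $\Gamma(\pi)$ and $C(\pi)$ are attained, and $\Gamma$ is convex and l.s.c.

2) For every stationary law $S$, the limits
\[
\bG(S)=\lim_n\tfrac1n\Gamma(S_n)=\sup_n\tfrac1n\Gamma(S_n),\qquad
\bp(S)=\lim_n\tfrac1n\psi(S_n)=\sup_n\tfrac1n\psi(S_n)
\]
exist. Both are convex and l.s.c.\ in $S$, and $\bp\le\bG$.

3) If $\bp(S)<\infty$, then $\bC(S)$ exists and equals $\bG(S)-\bp(S)$.
\end{lemma}

\begin{IEEEproof}
The possible distributions of a random split law $\kappa$ form a compact convex set. On this set, $\E\kappa$ is continuous and affine, and $\E\,\psi(\kappa)$ is l.s.c.\ and affine. The constraint $\E\kappa=\pi$ is feasible because point masses are split. This proves the claims about $\Gamma$. The same argument with $D(\kappa\|\pi)$ in place of $\psi(\kappa)$ shows that $C(\pi)$ is attained.

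Apply Lemma \ref{lem:win} to a minimizer for $\Gamma(S_n)$. The resulting $\kappa$ has mean $S_m$, and it is split because $\E\,\tau(\kappa)=0$. Thus $\Gamma(S_m)/m\le\Gamma(S_n)/(n-m+1)$. Letting $n\to\infty$ shows that the limit exists and equals the supremum. A supremum of convex l.s.c.\ functions is convex and l.s.c.

Now regard $\cX$ as the alphabet of a single terminal. Every law is then split, and $\Gamma=\psi$ by convexity, with a nonrandom minimizer. This gives the claims about $\bp$ alone. The rest follows from \eqref{eq:gold}.
\end{IEEEproof}

The next lemma is the central step. An inequality between measures means that it holds on every measurable set.

\begin{lemma}\label{lem:key}
Fix $g\ge0$ and $\delta_n\to0$. For $n$ in an infinite set, let a random variable $W_n$ and an event $A_n\subseteq\{\bG(\Theta)>g\}$ be defined jointly with the source. Put $\sigma_n=\Pr\{(W_n,\X^n)\in\cdot\,,\ A_n\}$. Suppose there are probability laws $\lambda_n$ and kernels $w\mapsto q_{n,w}$, with every $q_{n,w}$ split, such that
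\begin{align}
\sigma_n(dw,dx)&\le e^{n\delta_n}\lambda_n(dw)\,q_{n,w}(dx),\label{eq:dom1}\\
\sigma_n(dw,dx)&\le e^{ng}\lambda_n(dw)\,\mu^n(dx).\label{eq:dom2}
\end{align}
Then $\Pr(A_n)\to0$.
\end{lemma}

\begin{IEEEproof}
Metrize the stationary laws by $\sum_j2^{-j}|\int f_j\,dS-\int f_j\,dS'|$, where $(f_j)$ is dense in the unit ball of the continuous functions on $\cX^{\mathbb Z}$. Closed balls are compact and convex. The set $\{S:\bG(S)>g\}$ is open, so it is a countable union of closed balls. The probability that $\Theta$ lies in this union but in none of the first $l$ balls tends to zero as $l\to\infty$. Since \eqref{eq:dom1} and \eqref{eq:dom2} pass to subevents, we may assume $A_n\subseteq\{\Theta\in K\}$ for one such ball $K$.

Suppose that $\Pr(A_n)\ge\alpha>0$ along a subsequence. The laws $\E[\Theta|A_n]$ lie in $K$. Along a further subsequence they converge to some $S\in K$. We show that $\bG(S)\le g$, which contradicts $S\in K$.

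Work conditionally on $A_n$, and let $\pi_n$ be the law of $\X^n$ given $W_n$ under this conditioning. A law whose density is at most $b$ has relative entropy at most $\log b$. Apply this to \eqref{eq:dom1} and \eqref{eq:dom2}, and then use the chain rule and \eqref{eq:tau}:
\[
\E\,\tau(\pi_n)\le n\delta_n+\log\tfrac1\alpha,\qquad\E\,\psi(\pi_n)\le ng+\log\tfrac1\alpha .
\]
Fix $m$. Lemma \ref{lem:win} gives random laws $\kappa_n$ on $\cX^m$ with $\E\,\tau(\kappa_n)\to0$ and $\limsup_n\E\,\psi(\kappa_n)\le mg$. For continuous $f$ on $\cX^m$,
\[
\E\!\int f\,d\kappa_n=\E\Big[\frac1{n-m+1}\sum_{t=0}^{n-m}f(\X_{t+1},\dots,\X_{t+m})\,\Big|\,A_n\Big].
\]
By the ergodic theorem, the average inside the brackets tends to $\int f\,d\Theta_m$ in $L^1(P)$. Conditioning on $A_n$ multiplies the $L^1$ error by at most $1/\alpha$. Hence $\E\kappa_n\to S_m$.

Let $\kappa$ be a subsequential limit in distribution of $\kappa_n$. Then $\E\kappa=S_m$. By lower semicontinuity, $\E\,\tau(\kappa)=0$ and $\E\,\psi(\kappa)\le mg$. So $\kappa$ is almost surely split, and $\Gamma(S_m)\le mg$. Since $m$ was arbitrary, $\bG(S)\le g$.
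\end{IEEEproof}

We can now show that optimal auxiliary variables obey a law of large numbers.

\begin{lemma}\label{lem:stab}
We have $\bG(P)=\E\,\bG(\Theta)$. Suppose this number is finite. Let $W_n$ be a random split law attaining $\Gamma(P_n)$, coupled with the source so that $\X^n$ has conditional law $W_n$ given $W_n$. Then
\[
L_n\triangleq\log\frac{dW_n}{d\mu^n}(\X^n)\qquad\text{satisfies}\qquad L_n/n\to\bG(\Theta)\ \text{ in }L^1 .
\]
\end{lemma}

\begin{IEEEproof}
Since $P=\E\,\Theta$, Jensen's inequality for convex l.s.c.\ functions gives $\bG(P)\le\E\,\bG(\Theta)$. So we may assume $\bG(P)<\infty$. Then $\Gamma(P_n)\le n\bG(P)$ is finite, $W_n\ll\mu^n$ almost surely, and $\E L_n=\Gamma(P_n)$. As $\E L_n^-\le1$, we have $\E L_n^+/n\to\bG(P)$.

For $g\ge0$, apply Lemma \ref{lem:key} to $A_n=\{L_n^+/n\le g<\bG(\Theta)\}$, with $\lambda_n$ the law of $W_n$, $q_{n,w}=w$ and $\delta_n=0$. It gives $\Pr(A_n)\to0$. By bounded convergence, for each finite $b$,
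\begin{equation}\label{eq:onesided}
\E\big(\min\{\bG(\Theta),b\}-L_n^+/n\big)^+=\int_0^b\Pr\{L_n^+/n\le g<\bG(\Theta)\}\,dg\to0 .
\end{equation}
Thus $\E\min\{\bG(\Theta),b\}\le\bG(P)$ for every $b$, and so $\E\,\bG(\Theta)=\bG(P)$.

Put $Z_n=\bG(\Theta)-L_n^+/n$. We have just shown that $\E Z_n\to0$. Since $\bG(\Theta)$ is integrable, \eqref{eq:onesided} also gives $\E Z_n^+\to0$. Hence $\E|Z_n|=2\E Z_n^+-\E Z_n\to0$.
\end{IEEEproof}

From now on $\mu=P_1$ and \eqref{eq:J} holds. The terms of $\psi(P_n)=\sum_{t\le n}I(\X_t;\X^{t-1})$ increase to $J$, so $\bp(P)=J$. Lemma \ref{lem:stab} for a single terminal gives
\begin{equation}\label{eq:aep}
\E\,\bp(\Theta)=J,\qquad \ell_n/n\to\bp(\Theta)\ \text{ in }L^1,\qquad\text{where }\ \ell_n=\log\frac{dP_n}{d\mu^n}(\X^n).
\end{equation}
This special case is a form of the known ergodic theorem for densities; see \cite{Barron}.

By Lemma \ref{lem:prop}, $\bC(P)=\bG(P)-J$, and $\bC(\Theta)=\bG(\Theta)-\bp(\Theta)$ almost surely. Lemma \ref{lem:stab} and \eqref{eq:aep} then give $\bC(P)=\E\,\bC(\Theta)$. Inequality \eqref{eq:lower} is the statement $\bG(P)\ge\Gamma(P_m)/m$.

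\begin{theorem}[Converse]\label{thm:conv}
Let the source be stationary and satisfy \eqref{eq:J}. Take a sequence of generators with $M\le e^{nR}$, and let $\delta_n\to0$. If measures $\eta_n$ satisfy $\eta_n\le P_n$ and $\eta_n\le e^{n\delta_n}Q_n$, then
\[
\limsup_n\eta_n(\cX^n)\le\Pr\{\bC(\Theta)\le R\}.
\]
\end{theorem}

\begin{IEEEproof}
Let $Q(w|x)=\frac1M\frac{dq_w}{dQ_n}(x)$ be the posterior of the generator, chosen to be a probability vector for every $x$. Given the source, draw $W_n\sim Q(\cdot|\X^n)$ and, independently, an event $B_n$ of probability $\frac{d\eta_n}{dP_n}(\X^n)$. Then $\Pr(B_n)=\eta_n(\cX^n)$.

For rational $j>0$, let $A_n=B_n\cap\{\ell_n\le nj\}\cap\{\bG(\Theta)>R+j\}$. The measure $\sigma_n$ of Lemma \ref{lem:key} satisfies
\begin{align*}
\sigma_n(w,dx)&\le Q(w|x)\,\eta_n(dx)\le e^{n\delta_n}M^{-1}q_w(dx),\\
\sigma_n(w,dx)&\le1\{\ell_n\le nj\}\,P_n(dx)\le e^{n(R+j)}M^{-1}\mu^n(dx).
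\end{align*}
That lemma, with $\lambda_n$ uniform and $g=R+j$, gives $\Pr(A_n)\to0$.

By \eqref{eq:aep}, it follows that $\Pr(B_n\cap E_j)\to0$, where $E_j=\{\bp(\Theta)<j<\bG(\Theta)-R\}$. The countably many events $E_j$ cover $\{\bC(\Theta)>R\}$ up to a null set. Hence $\Pr(B_n\cap\{\bC(\Theta)>R\})\to0$.
\end{IEEEproof}

\subsection{Proof of $C_1=\bC$: Theorem \ref{thm:main}(a)}

\emph{Converse.} Take codes with no excess rate and $M_0\le e^{nR}$, where $R<\bC$. Form a generator with message $m_0$, in which processor $i$ applies $g_i(m_0,\cdot)$ to its own uniform index. Every correctly decoded sequence $x$ satisfies
\[
Q_n(x)\ge(M_0M_1\cdots M_N)^{-1}\ge e^{-n\bH-o(n)}.
\]
We have $-\log P_n(\X^n)=-\sum_t\log\mu(\X_t)-\ell_n$. By \eqref{eq:aep} and the ergodic theorem, there are sets of probability tending to one on which $P_n(x)\le e^{-n\bH+o(n)}$.

Let $\eta_n$ be the restriction of $P_n$ to the correctly decoded sequences in these sets. Then $\eta_n\le e^{o(n)}Q_n$. Since $\Theta=P$, Theorem \ref{thm:conv} gives $\eta_n(\cX^n)\to0$. Hence $P_e^{(n)}\to1$.

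\emph{Achievability.} Fix $m$ and let $V$ attain $C(P_m)$. Consider the following functions of $(\X^m,V)$:
\[
f_0=\log\frac{P(\X^m|V)}{P_m(\X^m)},\qquad f_i=-\log P(X_i^m|V),\quad1\le i\le N .
\]
They are integrable. Their means $r_i$ satisfy $r_0=C(P_m)$ and, by conditional independence, $\sum_{i=0}^Nr_i=H(\X^m)$.

For every $t$, let $B_t=(\X_{t+1},\dots,\X_{t+m})$. Obtain $V_t$ by passing $B_t$ through $P_{V|\X^m}$, using i.i.d.\ randomness independent of the source. The process $(B_t,V_t)$ is stationary and ergodic.

It need not be ergodic under $T^m$, so we cycle through the offsets, as in \cite[Section 9.8]{Gallager}. Let $k=\lfloor(n-m)/m^2\rfloor$ and
\[
\mathcal T=\{s(km+1)+jm:\ 0\le s<m,\ 0\le j<k\},\qquad K=|\mathcal T|=km .
\]
The blocks $B_t$, $t\in\mathcal T$, are disjoint and cover all but at most $m^2+m$ of the first $n$ samples.

For integrable $f$, the average $\frac1k\sum_{j<k}f\circ T^{s+jm}$ converges in $L^1$ to a $T^m$-invariant function. Composing the average with $T^{skm}$ therefore leaves this limit unchanged. The mean of these $m$ limits is the limit of $\frac1{km}\sum_{t<km}f\circ T^t$, which is $\E f$. Consequently, with probability tending to one,
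\begin{equation}\label{eq:good}
\sum_{t\in\mathcal T}f_i(B_t,V_t)\le K(r_i+1),\qquad0\le i\le N .
\end{equation}

Call a pair of $K$-tuples $(b,v)$ \emph{good} if it satisfies \eqref{eq:good}. Let $p(b)$ be the conditional probability of \eqref{eq:good} given $B=(B_t)_{t\in\mathcal T}=b$, so that $p(B)\to1$ in probability. Given $B=b$, the tuple $(V_t)_{t\in\mathcal T}$ has density $\exp\sum_tf_0(b_t,v_t)$ with respect to $P_V^K$. A draw from $P_V^K$ thus forms a good pair with $b$ with probability at least $e^{-K(r_0+1)}p(b)$.

Draw $\lceil e^{K(r_0+2)}\rceil$ independent codewords from $P_V^K$. The probability that none forms a good pair with $B$ is at most $\E\exp(-e^Kp(B))$, which tends to zero. Fix a codebook that does at least this well.

The common message names a codeword $v$ with $(B,v)$ good. Given $v$, at most $e^{K(r_i+1)}$ strings of terminal $i$ satisfy the $i$th inequality in \eqref{eq:good}, and private message $i$ names the right one. With probability tending to one, the uncovered samples are among the first $n$ letters in a fixed enumeration of $\cX$. They are added to the common message at a cost of $O(\log n)$.

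These codes have $P_e^{(n)}\to0$. Since $K\le n/m$,
\[
\frac1n\log M_0\le\frac{C(P_m)+2}{m}+o(1),\qquad
\frac1n\sum_{i=0}^N\log M_i\le\frac{H(\X^m)+N+2}{m}+o(1).
\]
Letting $m$ grow sufficiently slowly with $n$ proves $C_1\le\bC$. \hfill$\Box$

\subsection{Proof of the Simulation Results: Theorems \ref{thm:main}(b) and \ref{thm:stat}}

It suffices to finish the proof of Theorem \ref{thm:stat}, because $\Theta=P$ for an ergodic source.

\emph{Converse.} The minimum $P_n\wedge Q_n$ of the two measures has mass $1-\|P_n-Q_n\|$. Theorem \ref{thm:conv} with $\eta_n=P_n\wedge Q_n$ gives the left inequality in \eqref{eq:quantile}.

Suppose next that $M\le e^{nR}$ and $D(P_n\|Q_n)=o(n)$. Put $\delta_n=\sqrt{(D(P_n\|Q_n)+1)/n}$, and let $\eta_n$ be $P_n$ restricted to $\{\log\frac{dP_n}{dQ_n}\le n\delta_n\}$. The positive part of this logarithm has mean at most $n\delta_n^2$. By Markov's inequality, $\eta_n(\cX^n)\ge1-\delta_n$. Theorem \ref{thm:conv} then gives $\bC(\Theta)\le R$ almost surely. Hence $C_2\ge\operatorname{ess\,sup}\bC(\Theta)$.

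\emph{Achievability in total variation.} We use the soft-covering bound of \cite{Hayashi,Cuff} and recall its proof. Let $(W,Y)$ have density $u$ with respect to $P_W\otimes P_Y$, and let $w_1,\dots,w_M$ be i.i.d.\ from $P_W$. For $a>0$,
\begin{equation}\label{eq:soft}
\E\Big\|P_Y-\frac1M\sum_jP_{Y|W=w_j}\Big\|\le\Pr\{u(W,Y)>a\}+\tfrac12\sqrt{a/M}.
\end{equation}
Indeed, the left side equals $\frac12\int\E|\frac1M\sum_ju(w_j,y)-1|\,P_Y(dy)$. Write $u=u1\{u>a\}+u1\{u\le a\}$ and center each part. The triangle inequality bounds the contribution of the first part by $\Pr\{u(W,Y)>a\}$. The second part has second moment at most $a$ under $P_W\otimes P_Y$, so Cauchy--Schwarz gives the other term.

Let $p=\Pr\{\bC(\Theta)<R\}$. There is nothing to prove if $p=0$. Otherwise let $P'$ be $P$ conditioned on this invariant event. It is stationary, its ergodic component is again $\Theta$, and $\|P_n-P'_n\|\le1-p$. Keep the reference law $\mu$. By Jensen's inequality,
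\[
\bp(P')\le\bG(P')\le\E\big[\bC(\Theta)+\bp(\Theta)\,\big|\,\bC(\Theta)<R\big]\le R+J/p<\infty .
\]
Apply Lemma \ref{lem:stab} to $P'$, once for $N$ terminals and once for a single terminal, and subtract. The density $u_n$ of the pair $(W_n,\X^n)$ with respect to the product of its marginals then satisfies
\[
\frac1n\log u_n(W_n,\X^n)=\frac1n\log\frac{dW_n}{d\mu^n}(\X^n)-\frac1n\log\frac{dP'_n}{d\mu^n}(\X^n)\to\bC(\Theta)
\]
in $L^1$ when the source has law $P'$. Under $P'$, the limit is almost surely less than $R$.

Use \eqref{eq:soft} with $M=\lfloor e^{nR}\rfloor$ and $a=e^{nR}/n$. The sampled laws are split, so we obtain generators with $\|P'_n-Q_n\|\to0$. Thus $\limsup_n\varepsilon_n(R)\le1-p$, which completes \eqref{eq:quantile}.

\emph{Achievability in divergence.} Let $\operatorname{ess\,sup}\bC(\Theta)<R'<R<\infty$. By \eqref{eq:quantile}, there are generators with $M\le e^{nR'}$ and $\|P_n-Q_n\|\to0$.

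Put $\nu=\mu^\otimes$. We have $C(\mu)=\Gamma(\mu)\le\bG(P)<\infty$. If $W$ attains $C(\mu)$, convexity gives
\[
D(\mu\|\nu)\le\sum_iI(X_{i1};W)\le NC(\mu)<\infty .
\]
Let $Z_n=\log\frac{dP_n}{d\nu^n}(\X^n)=\ell_n+\sum_t\log\frac{d\mu}{d\nu}(\X_t)$. By \eqref{eq:aep} and the ergodic theorem, $Z_n/n$ converges in $L^1$. It is therefore uniformly integrable.

Since $\nu^n$ is split, $Q'_n=\frac12(Q_n+\nu^n)$ is the output of an $(n,2M)$ generator. Take densities with respect to a common dominating measure, and let $B_n$ be the set where the density of $P_n$ exceeds twice that of $Q_n$. Then $P_n(B_n)\le2\|P_n-Q_n\|\to0$. The function $\log\frac{dP_n}{dQ'_n}$ is at most $\log4$ outside $B_n$ and at most $\log2+Z_n$ on $B_n$. Hence
\[
D(P_n\|Q'_n)\le\log4+\E\big[|Z_n|\,1\{\X^n\in B_n\}\big]=o(n).
\]
As $2M\le e^{nR}$ for large $n$, we conclude that $C_2\le R$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:main}(c)}

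We average over shifts, as is customary for process definitions of information quantities \cite{GNO}.

Let $W_n$ attain $\Gamma(P_n)$. Extend it to a random law $\zeta^{(n)}$ on $\cX^{\mathbb Z}$ by placing a fixed letter at all times outside $\{1,\dots,n\}$. Under $\zeta^{(n)}$ the $N$ trajectories are independent. This property is preserved by shifts and weak limits.

Let $U$ be independent of $W_n$ and uniform on $\{0,\dots,n-1\}$, and let $\zeta$ be a subsequential limit in distribution of $T^U\zeta^{(n)}$. Replacing $U$ by $U+1$ changes the distribution by at most $1/n$ in total variation. So $T\zeta$ and $\zeta$ have the same distribution.

Fix $m$. Restricting $U$ to $\{0,\dots,n-m\}$ changes the distribution by at most $m/n$. The marginal $\zeta_m$ at times $1,\dots,m$ is therefore a limit in distribution of the laws $W_n[U]$ of Lemma \ref{lem:win}. These have mean $P_m$. By that lemma and convexity, $\E\,\psi(W_n[U])\le\frac m{n-m+1}\Gamma(P_n)$. Passing to the limit gives $\E\zeta_m=P_m$ and $\E\,\psi(\zeta_m)\le m\bG(P)$.

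Draw $\X$ from $\zeta$, and let the auxiliary process be $W=(T^t\zeta)_{t\in\mathbb Z}$. Then $\X$ has law $P$, the pair $(\X,W)$ is stationary, and the $N$ trajectories are independent given $W$. By \eqref{eq:gold},
\[
C(P_m)\le I(\X^m;W)\le m\bG(P)-\psi(P_m).
\]
After division by $m$, both ends tend to $\bC$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:exp}}

By \eqref{eq:gold},
\begin{equation}\label{eq:F}
F(R)=\min_\kappa\max\{\psi(\E\kappa),\ \E\,\tau(\kappa),\ \E\,\psi(\kappa)-R\},
\end{equation}
where $\kappa$ is any random law on $\cX$. The minimum is attained by compactness and lower semicontinuity. It is zero exactly when some random split law has $\E\kappa=\mu$ and $\E\,\psi(\kappa)\le R$, that is, when $C(\mu)\le R$.

\emph{Converse.} Take a generator with $M\le e^{nR}$ for which $\eta=\mu^n\wedge Q_n$ has mass $\alpha>0$. Let $(W,\Y^n)$ have law $\alpha^{-1}\eta(dy)Q(w|y)$, where $Q(w|y)$ is the posterior of the generator. This law is bounded by $\alpha^{-1}M^{-1}q_w(dy)$ and by $\alpha^{-1}e^{nR}M^{-1}\mu^n(dy)$. Its second marginal is bounded by $\alpha^{-1}\mu^n$. With $\pi=P_{\Y^n|W}$, the chain rule and \eqref{eq:tau} give
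\[
\max\{\psi(\E\pi),\ \E\,\tau(\pi),\ \E\,\psi(\pi)-nR\}\le\log\tfrac1\alpha .
\]
Lemma \ref{lem:win} with $m=1$ gives $\kappa$ with $\E\,\tau(\kappa)\le\frac1n\E\,\tau(\pi)$ and $\E\,\psi(\kappa)\le\frac1n\E\,\psi(\pi)$. Its mean is the average of the one-sample marginals of $\E\pi$. The same lemma applied to the nonrandom law $\E\pi$, together with convexity, gives $\psi(\E\kappa)\le\frac1n\psi(\E\pi)$. Hence $F(R)\le\frac1n\log\frac1\alpha$, and so $1-\varepsilon_n(R)\le e^{-nF(R)}$.

\emph{Achievability.} We may assume $F(R)<\infty$. Fix $\beta>F(R)$ and let $\kappa$ attain \eqref{eq:F}. Put $M=\lfloor e^{nR}\rfloor$ and draw independent copies $\kappa_{wt}$ of $\kappa$, for $w\le M$ and $t\le n$. Let
\[
\pi_w=\kappa_{w1}\otimes\dots\otimes\kappa_{wn},\qquad q_w=\pi_w^\otimes,\qquad\tilde P=\frac1M\sum_w\pi_w .
\]
The laws $q_w$ form the generator. Draw $W$ uniformly and $\Y^n\sim\pi_W$. By the law of large numbers, with probability tending to one,
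\[
\frac{d\pi_W}{dq_W}(\Y^n)\le e^{n\beta},\qquad
\frac1M\frac{d\pi_W}{d\mu^n}(\Y^n)\le e^{n\beta},\qquad
\frac{d(\E\kappa)^n}{d\mu^n}(\Y^n)\le\frac{e^{n\beta}}n .
\]
Given $W$, the laws $\pi_w$ with $w\ne W$ are independent of $\Y^n$ and have mean $(\E\kappa)^n$. The third inequality and Markov's inequality thus show that $\frac1M\sum_{w\ne W}\frac{d\pi_w}{d\mu^n}(\Y^n)\le e^{n\beta}$ with probability tending to one.

For large $n$, we can therefore fix the $\kappa_{wt}$ so that the event
\[
A=\Big\{\frac{d\pi_W}{dq_W}(\Y^n)\le e^{n\beta},\ \ \frac{d\tilde P}{d\mu^n}(\Y^n)\le2e^{n\beta}\Big\}
\]
has probability at least $\frac12$. The measure $\Pr\{\Y^n\in\cdot\,,\ A\}$ is bounded by both $e^{n\beta}Q_n$ and $2e^{n\beta}\mu^n$. It follows that $1-\|\mu^n-Q_n\|\ge\frac14e^{-n\beta}$. Letting $\beta\downarrow F(R)$ completes the proof. \hfill$\Box$

\end{document}
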